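\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\veps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\Hor}{Hor}
\DeclareMathOperator{\Ver}{Ver}

\title{Multilevel CNNs at High Contrast:\\ The Optimal Number of Weights for the Darcy Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
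\maketitle

\begin{abstract}
UNet-type convolutional neural networks (CNNs) are known to approximate the solution map of the parametric Darcy problem with a number of weights that is polylogarithmic in the mesh size $h$ and the accuracy $\veps$. The constants depend on the contrast $K$ of the coefficient. We determine this dependence in two dimensions. Up to polylogarithmic factors,
\[
\min\{K^{1/6},h^{-1/3}\}
\]
weights are necessary and sufficient for a multilevel ReLU CNN to reach mean-square $H^1$ error $\veps$ under the least favourable distribution of coefficients. If the neurons have logarithmic word length, the answer is $\min\{K^{1/4},h^{-1/2}\}$.

The lower bounds hold at constant accuracy, for a constant source and an affine parametrization. The upper bounds hold for arbitrary coefficients and improve on the factor $K^{1/2}$ of preconditioned Krylov iterations. They rest on a screening theorem: at every scale, about $K^{1/2}$ suitably chosen nodes per block localize the Green's function. The obstruction is specific to the multilevel architecture, since polylogarithmically many weights suffice once dilated convolutions are admitted.
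\end{abstract}

\section{Introduction}

Neural surrogates for parametric partial differential equations are often built from UNets \cite{RFB}, which process a field on a hierarchy of grids. The standard test case in uncertainty quantification is the Darcy problem on $\Omega=(0,1)^2$,
\begin{equation}\label{eq:darcy}
-\operatorname{div}\big(\kappa(\mathbf y,\cdot)\nabla u(\mathbf y,\cdot)\big)=f\quad\text{in }\Omega,\qquad u(\mathbf y,\cdot)=0\quad\text{on }\partial\Omega .
\end{equation}
The network receives the coefficient $\kappa(\mathbf y,\cdot)$ as an image and returns the finite element (FE) solution.

Hei\ss, G\"uhring and Eigel \cite{HGE} explained the success of such networks by showing that they emulate multigrid V-cycles. This gives accuracy $\veps$ with at most $C\log(1/h)\log(1/\veps)$ weights, whatever the dimension of the parameter $\mathbf y$. The constant $C$ depends on the contrast $K=\max\kappa/\min\kappa$. However, the hard benchmarks of \cite{HGE}, inclusions and log-normal fields, are models of media in which $K$ can be very large.

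For large $K$ the theory gives little information. Emulating Richardson's iteration with the Laplacian as preconditioner costs a factor $K$, and Chebyshev or conjugate gradient acceleration reduces this to $K^{1/2}$. A network is not tied to these methods. It might compute coefficient-adapted coarse spaces and be almost insensitive to $K$, or it might be unable to beat $K^{1/2}$. We show that neither is the case.

Our contributions are the following, with polylogarithmic factors suppressed.
\begin{itemize}
\item \emph{Optimal size.} For the mean-square $H^1$ error, which is the objective in \cite{HGE}, the optimal multilevel ReLU CNN has $\min\{K^{1/6},h^{-1/3}\}$ weights (Theorem~\ref{thm:exact}). With logarithmic word length it has $\min\{K^{1/4},h^{-1/2}\}$ weights (Theorem~\ref{thm:bits}). The latter is also a lower bound for uniform approximation with any continuous activation function (Theorem~\ref{thm:uniform}). Hence no multilevel CNN has a size that is polylogarithmic in both $K$ and $1/h$.
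\item \emph{Separation of architectures.} With dilated convolutions, the size is polylogarithmic in $K$, $1/h$ and $1/\veps$ (Corollary~\ref{cor:dilated}). The polynomial cost therefore comes from routing all long-range information through coarse grids.
\item \emph{Screening at high contrast.} For every planar coefficient and every scale, fixing the solution at about $K^{1/2}$ nodes per block decouples distant blocks (Theorem~\ref{thm:screening}). Such nodes can be computed inside the network.
\end{itemize}

\subsection{Related Work}

The analysis of \cite{HGE} was extended to adaptive meshes by Sch\"utte and Eigel \cite{SE}. Other expression rates for elliptic solution maps and for sparse linear systems are proved in \cite{KPRS,MS,DMU}. These are upper bounds obtained by emulating classical iterations, and they deteriorate with the ellipticity ratio or the condition number. Zhong and Biros \cite{ZB} study V-cycle-like CNNs for strongly varying coefficients experimentally. Dilated convolutions are used there and in \cite{XLZ}. We know of no earlier lower bound for CNNs in terms of the contrast, and of no upper bound below $K^{1/2}$ for multilevel CNNs with arbitrary coefficients.

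The closest precedent for our lower bounds is in parallel computing. Miller and Stout \cite{MiS} studied data movement on the pyramid computer, whose wiring resembles that of a UNet, and labelled the components of an image with $N$ pixels in time $O(N^{1/4})$. Our cut argument and our use of intermediate grids as work space are in the spirit of their work. We combine the cut with the counting of linear regions \cite{BHLM} and with the Borsuk--Ulam theorem, as in the theory of nonlinear widths \cite{DHM}. That packing many bits into one real number can change approximation rates is known from \cite{BHLM,Yar}.

On the numerical side, spectral coarse spaces give contrast-independent iteration counts at the price of a coefficient-dependent dimension \cite{EGLW}. The rank bounds of \cite{BH} for Green's functions carry a factor $K$ in two dimensions; see \cite{Beb} for a discussion and for coefficient-dependent norms. Sch\"afer, Sullivan and Owhadi \cite{SSO} prove a screening effect for geometrically chosen degrees of freedom, with constants that depend on the ellipticity. Our points depend on the coefficient, and their number is controlled through planarity.

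The local linear algebra is taken from the literature on graph Laplacians. We use sparsified block elimination \cite{KLPSS} in the form given by Sachdeva and Zhao \cite{SZ}, sampling by effective resistances \cite{SS}, and bounded independence \cite{DMVZ}. A direct simulation of these solvers on the whole grid would cost a power of $1/h$ even for moderate $K$. Screening confines them to subproblems of size about $K^{1/2}$.

\subsection{Outline}

Section~\ref{sec:setting} fixes the discrete problem. Section~\ref{sec:primer} recalls Schur complements and defines screening sets. Section~\ref{sec:networks} specifies the networks, and Section~\ref{sec:analysis} states the results. Section~\ref{sec:conclusion} discusses their limits. The proofs are collected in the appendix.

\section{Problem setting}\label{sec:setting}

We take $f\equiv1$, as in the experiments of \cite{HGE}, and normalize $1\le\kappa\le K$. A parametrization together with a law for $\mathbf y$ induces a probability measure $\pi$ on the coefficients. Since the network only sees $\kappa$, we work with $\pi$ directly. No regularity, independence or bound on the parameter dimension is assumed.

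\subsection{Discretization}

Let $n=1/h=2^L$ with $L\ge1$. We use P1 elements on the uniform mesh of $n^2$ squares, each cut into two triangles. The nodes are identified with $G_0=\{0,\dots,n\}^2$ and the interior nodes with $V=\{1,\dots,n-1\}^2$. Distances are measured in the maximum norm. Vectors in $\RR^V$ are extended by zero.

The coefficient is the P1 function with nodal values $\kappa\in[1,K]^{G_0}$. The stiffness matrix $A=A_\kappa$ and the $H^1_0$ norm are given by
\[
u^{\top}Au=\sum_e w_e(\nabla_eu)^2,\qquad |u|_1^2=\sum_e(\nabla_eu)^2 .
\]
Here $e$ runs over the horizontal and vertical edges, and $\nabla_eu$ is the difference of the values at the ends of $e$. The weight $w_e\in[1,K]$ is the mean of the coefficient over the triangles adjacent to $e$. The discrete solution map is
\[
v(\kappa)=A_\kappa^{-1}(h^2\mathbf 1).
\]
Comparison with the five-point Laplacian gives
\begin{equation}\label{eq:basic}
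n^{-2}\,\Id\preceq A\preceq 8K\,\Id,\qquad |v|_1^2\le v^\top Av\le1 .
\end{equation}
For a target accuracy $\veps$ we use throughout the abbreviations
\[
B=\min\{K^{1/2},h^{-1}\},\qquad \lambda=\log_2\frac{K}{h\veps}.
\]

\section{A primer on Schur complements and screening}\label{sec:primer}

A \emph{conductance matrix} is a symmetric positive definite matrix $H$ with nonpositive off-diagonal entries and nonnegative row sums. It describes a graph in which $x$ and $y$ are joined with weight $-H_{xy}$, and $x$ is joined to an extra \emph{ground} vertex with weight equal to its row sum. We write $H_U$ for the principal submatrix on $U$. We write $H\approx_\delta H'$ if $e^{-\delta}H'\preceq H\preceq e^{\delta}H'$.

Split the indices into $F$ and $X$. The Schur complement and the harmonic extension are
\[
\Sc(H,X)=H_X-H_{XF}H_F^{-1}H_{FX},\qquad P=\begin{pmatrix}-H_F^{-1}H_{FX}\\ \Id\end{pmatrix}.
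\]
The Schur complement is again a conductance matrix. Its quadratic form is the least energy of an extension, so it is monotone in $H$ and preserves $\approx_\delta$. Moreover $\Sc(H,X)=P^\top HP$, $\Sc(H,X)^{-1}=(H^{-1})_X$, and
\begin{equation}\label{eq:block}
H^{-1}=\begin{pmatrix}H_F^{-1}&0\\0&0\end{pmatrix}+P\,\Sc(H,X)^{-1}P^\top .
\end{equation}

Formula \eqref{eq:block} is an exact two-level method with coarse nodes $X$. It is useful for us when $H_F^{-1}$ is local.

\begin{definition}[Screening set]
A set $S\subseteq V$ is \emph{$r$-screening} if $(A_{V\setminus S})^{-1}(x,y)\le2^{-\lambda^2}$ for all $x,y\in V\setminus S$ with $|x-y|>r$.
\end{definition}

The Neumann series gives the walk expansion
\begin{equation}\label{eq:walk}
(A_U)^{-1}(x,y)=\sum_{\substack{x=x_0,\dots,x_k=y\\ \text{walk in }U}}\frac{\prod_{i=1}^{k}w_{x_{i-1}x_i}}{\prod_{i=0}^{k}A_{x_ix_i}} .
\end{equation}
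Thus a screening set intercepts almost all long walks. The entries in \eqref{eq:walk} are nonnegative and decrease when $U$ shrinks.

\section{Multilevel neural networks}\label{sec:networks}

Let $G_\ell=G_0\cap(2^\ell\ZZ)^2$ for $\ell=0,\dots,L$.

\begin{definition}[Multilevel CNN]
A multilevel CNN $\Psi$ with activation function $\varrho$ is a finite sequence of feature maps $z\colon G_\ell\to\RR$, each on a level $\ell$ of its own and extended by zero outside $G_\ell$. The first map is the input $\kappa$. Every other map has the form
\begin{equation}\label{eq:layer}
z(x)=\varrho\Big(\beta_z+\sum_{z'}\ \sum_{\nu\in\{-2,\dots,2\}^2}k_{z,z'}(\nu)\,z'\big(x+2^{\min\{\ell,\ell'\}}\nu\big)\Big),
\end{equation}
where $z'$ runs over the earlier maps on levels $\ell'$ with $|\ell-\ell'|\le1$. The activation may be omitted. The last map lives on $G_0$, and its restriction to $V$ is $\Psi(\kappa)$.

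We write $M(\Psi)$ for the number of nonzero weights and biases. The depth $D(\Psi)\le M(\Psi)$ is the length of the longest chain of nonzero kernels that starts at the input.
\end{definition}

Formula \eqref{eq:layer} covers ordinary, two-strided and two-transpose-strided convolutions with arbitrary skip connections. These are the operations from which the architectures ML-Net and UNetSeq of \cite{HGE} are built. We call a single value $z(x)$ a \emph{neuron}. Two variants are of interest.
\begin{itemize}
\item In \emph{$b$-bit arithmetic}, every neuron, including those of the input, is rounded to the nearest signed fixed-point number with $b$ binary digits, $\lfloor b/2\rfloor$ of them after the point.
\item In a \emph{dilated} network, the offsets $\nu$ of each kernel may be multiplied by a power of two.
\end{itemize}
The quantity to be determined is
\[
\cM(h,K,\veps)=\sup_\pi\ \min\Big\{M(\Psi):\ \int|\Psi(\kappa)-v(\kappa)|_1^2\,\mathrm d\pi(\kappa)\le\veps^2\Big\}.
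\]
The supremum is over all probability measures on $[1,K]^{G_0}$, and the minimum is over multilevel CNNs with $\varrho(x)=\max\{x,0\}$. For the two variants we write $\cM_b$ and $\cM_{\mathrm{dil}}$.

\section{Theoretical analysis}\label{sec:analysis}

In this section $c,C,\veps_0,B_0$ are positive absolute constants. We always assume $0<\veps\le\veps_0$. For the lower bounds we also assume $B\ge B_0$. We begin with exact arithmetic.

\begin{theorem}\label{thm:exact}
We have
\[
c\,\lambda^{-1/3}\min\{K^{1/6},h^{-1/3}\}\ \le\ \cM(h,K,\veps)\ \le\ \lambda^{C}\min\{K^{1/6},h^{-1/3}\}.
\]
The lower bound holds for an affine family $\kappa=\kappa_0+\sum_{i=1}^my_i\kappa_i$ with values in $\{1,K\}$, where $m\le B$ and $\mathbf y$ is uniformly distributed on $\{0,1\}^m$.
\end{theorem}

The networks that attain this bound store about $B^{1/3}$ bits in some of their neurons. The next theorem shows that this is unavoidable and gives the cost of a shorter word length.

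\begin{theorem}\label{thm:bits}
For $b\ge C\lambda$ we have
\[
c\,(B/b)^{1/2}\ \le\ \cM_b(h,K,\veps)\ \le\ \lambda^C\big((B/b)^{1/2}+B^{1/3}\big).
\]
The lower bound holds for every activation function. In particular, for $b=\lceil C\lambda\rceil$ the optimal size is $\min\{K^{1/4},h^{-1/2}\}$ up to powers of $\lambda$.
\end{theorem}

The approximation results of \cite{HGE} are uniform in the parameter and use exact arithmetic with activations such as the sigmoid. In that setting, high precision does not help.

\begin{theorem}\label{thm:uniform}
Let $\Psi$ be a multilevel CNN with any continuous activation function, and suppose that $|\Psi(\kappa)-v(\kappa)|_1\le\veps_0$ for all $\kappa\in[1,K]^{G_0}$. Then
\[
M(\Psi)D(\Psi)\ge cB,\qquad\text{and hence}\qquad M(\Psi)\ge c\min\{K^{1/4},h^{-1/2}\}.
\]
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:uniform}, a bound of the form $C(K)\log(1/h)\log(1/\veps)$ for all coefficients of contrast $K$ requires $C(K)\ge cK^{1/4}/\log K$. The lower bounds do not depend on the padding convention. They remain true if the network has further input channels that do not depend on $\kappa$, such as the load vector.
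\end{remark}

In our construction, the only expensive operation is the translation of a feature map by many pixels. A dilated convolution does this with one weight.

\begin{corollary}\label{cor:dilated}
We have $\cM_{\mathrm{dil}}(h,K,\veps)\le\lambda^C$.
\end{corollary}

The upper bounds depend on the following property of planar elliptic problems. A \emph{dyadic $r$-square} is a set $[ir,(i+1)r)\times[jr,(j+1)r)$ with integers $i,j$, where $r$ is a power of two.

\begin{theorem}\label{thm:screening}
For every $\kappa\in[1,K]^{G_0}$ and every power of two $r\ge8$, there is an $r$-screening set with at most $C\lambda^{10}K^{1/2}$ points in each dyadic $r$-square.
\end{theorem}

\begin{remark}
The exponents arise as follows. A medium of contrast $K$ can contain about $B$ parallel conductors that keep their potentials across the domain, so that $B$ bits must travel a distance of order one. By Theorem~\ref{thm:screening}, not much more is ever needed. A network of size $M$ can only cover this distance on grids with $O(M)$ pixels per side, and thus moves $O(M^2)$ numbers. With $b$ bits per number we get $M^2b\approx B$. In exact arithmetic a ReLU network can unpack about $M$ bits from a number, and we get $M^3\approx B$.
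\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined, up to polylogarithmic factors, how many weights a multilevel CNN needs for the planar Darcy problem in mean square. The dependence on the contrast is polynomial. It is milder than that of preconditioned Krylov iterations, and it disappears if the architecture has long-range connections on fine grids.

Three limitations should be stated. First, the upper bounds are existence results with a large power of $\lambda$, and they say nothing about training. Second, for the uniform error we prove only the lower bound. Our networks may fail on a set of coefficients of very small $\pi$-measure, and we do not know whether Theorem~\ref{thm:uniform} is sharp. Third, the proof of Theorem~\ref{thm:screening} uses planarity, so the exponents in three dimensions remain open.

\begin{thebibliography}{99}\small
\bibitem{BHLM} P.~Bartlett, N.~Harvey, C.~Liaw, A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.
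\bibitem{Beb} M.~Bebendorf. Low-rank approximation of elliptic boundary value problems with high-contrast coefficients. arXiv:1410.3717.
\bibitem{BH} M.~Bebendorf, W.~Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.} 95, 2003.
\bibitem{CGT} R.~Chen, A.~Gittens, J.~Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Inf. Inference} 1, 2012.
\bibitem{DHM} R.~DeVore, R.~Howard, C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.
\bibitem{DMU} B.~D\"orich, R.~Maier, L.~Ullmer. Complexity bounds on neural networks for the solution of structured linear systems of equations. arXiv:2603.19043.
\bibitem{DMVZ} D.~Doron, J.~Murtagh, S.~Vadhan, D.~Zuckerman. Spectral sparsification via bounded-independence sampling. arXiv:2002.11237.
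\bibitem{EGLW} Y.~Efendiev, J.~Galvis, R.~Lazarov, J.~Willems. Robust domain decomposition preconditioners for abstract symmetric positive definite bilinear forms. arXiv:1105.1131.
\bibitem{HGE} C.~Hei\ss, I.~G\"uhring, M.~Eigel. Multilevel CNNs for parametric PDEs. \emph{J. Mach. Learn. Res.} 24, 2023. arXiv:2304.00388.
\bibitem{KY} R.~Kornhuber, H.~Yserentant. Numerical homogenization of elliptic multiscale problems by subspace decomposition. \emph{Multiscale Model. Simul.} 14, 2016.
\bibitem{KMVV} R.~Kumar, B.~Moseley, S.~Vassilvitskii, A.~Vattani. Fast greedy algorithms in MapReduce and streaming. \emph{SPAA}, 2013.
\bibitem{KPRS} G.~Kutyniok, P.~Petersen, M.~Raslan, R.~Schneider. A theoretical analysis of deep neural networks and parametric PDEs. \emph{Constr. Approx.} 55, 2022.
\bibitem{KLPSS} R.~Kyng, Y.~T.~Lee, R.~Peng, S.~Sachdeva, D.~Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. \emph{STOC}, 2016.
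\bibitem{Lei} F.~T.~Leighton. \emph{Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes.} Morgan Kaufmann, 1992.
\bibitem{LP} R.~Lyons, Y.~Peres. \emph{Probability on Trees and Networks.} Cambridge University Press, 2016.
\bibitem{MS} C.~Marcati, C.~Schwab. Expression rates of neural operators for linear elliptic PDEs in polytopes. arXiv:2409.17552.
\bibitem{Mat} J.~Matou\v sek. \emph{Using the Borsuk--Ulam Theorem.} Springer, 2003.
\bibitem{MiS} R.~Miller, Q.~F.~Stout. Data movement techniques for the pyramid computer. \emph{SIAM J. Comput.} 16:38--60, 1987.
\bibitem{RFB} O.~Ronneberger, P.~Fischer, T.~Brox. U-Net: convolutional networks for biomedical image segmentation. \emph{MICCAI}, 2015.
\bibitem{SZ} S.~Sachdeva, Y.~Zhao. A simple and efficient parallel Laplacian solver. arXiv:2304.14345.
\bibitem{SSO} F.~Sch\"afer, T.~J.~Sullivan, H.~Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.} 19, 2021.
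\bibitem{SE} J.~E.~Sch\"utte, M.~Eigel. Multilevel CNNs for parametric PDEs based on adaptive finite elements. arXiv:2408.10838.
\bibitem{SS} D.~Spielman, N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{XLZ} B.~Xu, X.~Liu, L.~Zhang. Dilated convolution neural operator for multiscale partial differential equations. arXiv:2408.00775.
\bibitem{Yar} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\bibitem{ZB} S.~Zhong, G.~Biros. IV-Net: a neural network for elliptic PDEs with random and highly varying coefficients. arXiv:2605.24876.
\end{thebibliography}

\appendix
\section{Proofs for the results of Section~\ref{sec:analysis}}

\subsection{Mathematical notation}

The constants $c,C>0$ are absolute and may change from line to line. We write $\Ot(x)$ for a quantity bounded by $\lambda^Cx$. Since $\veps\le\veps_0$, we may assume that $\lambda$ exceeds any given absolute constant.

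A number, a probability or the norm of an error is \emph{negligible} if it is at most $2^{-c\lambda^2}$. This property survives multiplication by $2^{O(\lambda)}$. A conductance matrix is \emph{tame} if its dimension is at most $n^2$ and its spectrum lies in $[2^{-C\lambda},2^{C\lambda}]$. By \eqref{eq:basic}, all principal submatrices of $A$ and their Schur complements are tame. A matrix indexed by nodes has \emph{range} $r$ if its entries vanish for $|x-y|>r$.

\subsection{Lower bounds}

We first locate a bottleneck in every multilevel CNN.

\begin{lemma}\label{lem:cut}
Let $M=M(\Psi)$ and $D=D(\Psi)\ge1$. There is a set of at most $34MD$ neurons that meets every directed path from an input neuron with $x_1\le3n/8$ to an output neuron with $x_1\ge5n/8$.
\end{lemma}

\begin{proof}
Apart from the input, at most $M$ feature maps can be reached from the input. For such a map $z$, let $d(z)\le D$ be the length of the longest chain from the input to $z$, and put $d=0$ for the input. Give the neuron $z(x)$ the label
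\[
\Phi=x_1-\frac{n}{8D}\,d(z).
\]
A path as in the statement starts with $\Phi\le3n/8$ and ends with $\Phi\ge n/2$. Consider the first neuron on it with $\Phi>3n/8$, and let $\ell$ be its level. The step into this neuron increases $x_1$ by at most $2^{\ell+1}$ and $d$ by at least one. Hence
\[
2^{\ell+1}>\frac n{8D}\qquad\text{and}\qquad \frac{3n}8<\Phi\le\frac{3n}8+2^{\ell+1}.
\]
Take all neurons with these two properties. In each feature map they fill at most two columns, and each of these has $2^{-\ell}n+1\le17D$ entries.
\end{proof}

Next we construct a medium that transmits about $B$ bits. It consists of concentric conducting rings. Each parameter closes a switch between two rings on the left, and its effect is visible in the gap between them on the right.

\begin{lemma}\label{lem:rings}
Let $B\ge B_0$. There are an integer $m\in[cB,B]$, an affine map $\mathbf y\mapsto\kappa_{\mathbf y}$ from $[0,1]^m$ to $[1,K]^{G_0}$, linear functionals $\xi_1,\dots,\xi_m$ on $\RR^V$ and a number $\vartheta$ with the following properties.
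\begin{enumerate}
\item[(i)] The values of $\kappa_{\mathbf y}$ on $\{x_1>3n/8\}$ do not depend on $\mathbf y$. The $\xi_i$ only involve nodes with $x_1\ge5n/8$.
\item[(ii)] Put $\hat y_i(u)=0$ if $\xi_i(u)>\vartheta$, and $\hat y_i(u)=1$ otherwise. If $|u-v(\kappa_{\mathbf y})|_1\le2\veps_0$, then at most $m/8$ indices satisfy $y_i\in\{0,1\}$ and $\hat y_i(u)\ne y_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ be the power of two in $(c_0B/2,c_0B]$, where $c_0\le1/32$ is chosen below. Then $s=n/(8m)$ is an integer and $s\ge4$. We use centred coordinates $z=x-(n/2,n/2)$ and put $a_i=n/8+(2i-1)s$. Define
\begin{itemize}
\item $\kappa_{\mathbf y}=K$ on the rings $\{a_i-s\le|z|\le a_i\}$, $i=1,\dots,m+1$;
\item $\kappa_{\mathbf y}=1+(K-1)y_i$ on the bridge $\{-a_i-s<z_1<-a_i,\ 0\le z_2\le s\}$, $i=1,\dots,m$;
\item $\kappa_{\mathbf y}=1$ elsewhere.
\end{itemize}
Let
\[
\xi_i(u)=\frac1{2a_i+1}\sum_{|z_2|\le a_i}\big(u(a_i,z_2)-u(a_i+s,z_2)\big).
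\]
Then (i) holds. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:xi}
\sum_i\xi_i(u)^2\le\frac{4s}{n}|u|_1^2=\frac{|u|_1^2}{2m}.
\end{equation}

Let $v=v(\kappa_{\mathbf y})$, and let $E_i$ be the sum of $w_e(\nabla_ev)^2$ over the edges in $\{a_i-s\le|z|\le a_i+2s\}$. By \eqref{eq:basic}, $\sum_iE_i\le2$. Put $\eta_i=(mE_i/K)^{1/2}$.

Every edge with an endpoint at which $\kappa=K$ has weight at least $K/3$. Each ring is a chain of $O(m)$ squares of side $s$. On such a square $Q$, the discrete trace and Poincar\'e inequalities show that the root mean square over any side of $v$ minus its mean on $Q$ is at most $C(\sum_{e\subset Q}(\nabla_ev)^2)^{1/2}$. We sum along the chain and use Cauchy--Schwarz. This gives numbers $U_i,U_i'$ such that $v-U_i$ on $\{|z|=a_i\}$ and $v-U_i'$ on $\{|z|=a_i+s\}$ have root mean square at most $C\eta_i$. Consequently $\xi_i(v)$ and its three rotations by right angles all equal $U_i-U_i'+O(\eta_i)$.

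If $y_i=1$, the bridge joins the two rings into one connected family of $O(m)$ squares. We may then take $U_i=U_i'$, so that $|\xi_i(v)|\le C\eta_i$.

If $y_i=0$, then for $a_i+1\le j\le a_i+s-2$ all edges from $\{|z|=j\}$ to $\{|z|=j+1\}$ have weight one. Sum the equations $Av=h^2\mathbf 1$ over $\{|z|\le j\}$. This shows that the drops of $v$ along these edges add up to $h^2(2j+1)^2\ge1/16$. The total over all such $j$ is at least $s/32$.

Compare this total with $2a_i+1$ times the sum of the four rotated versions of $\xi_i(v)$. The two sums differ in $O(s^2)$ edges near the corners and in $O(n)$ edges that touch the rings. These contribute $O(sE_i^{1/2})$ and $O((nE_i/K)^{1/2})$, respectively. Dividing by $4(2a_i+1)\in[n,4n]$, we find
\[
\xi_i(v)\ge\frac{2^{-10}}m-e_i,\qquad e_i:=C\big(\eta_i+E_i^{1/2}/m\big).
\]

Take $\vartheta=2^{-11}/m$. Every index counted in (ii) satisfies $e_i+|\xi_i(u-v)|\ge\vartheta$. Since $m^2\le c_0^2K$, we have $\sum_ie_i^2\le C(c_0^2+1/m)/m$. Together with \eqref{eq:xi}, this bounds the number of such indices by $Cm(c_0^2+1/m+\veps_0^2)$. This is at most $m/8$ if $c_0$ and $\veps_0$ are small and $B_0$ is large.
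\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:exact}, \ref{thm:bits} and \ref{thm:uniform}]
Let $k\le34MD$ be the size of the set in Lemma~\ref{lem:cut}. Let $\zeta(\mathbf y)\in\RR^k$ collect the values of its neurons for the input $\kappa_{\mathbf y}$. By Lemma~\ref{lem:rings}(i), the decoded string $\hat{\mathbf y}(\Psi(\kappa_{\mathbf y}))$ is a function of $\zeta(\mathbf y)$ alone.

Suppose that the mean-square error is at most $\veps_0^2$ for $\mathbf y$ uniform on $\{0,1\}^m$. Then at least half of all strings have error at most $2\veps_0$, and these are decoded with at most $m/8$ mistakes. By Hoeffding's inequality, a Hamming ball of this radius has at most $2^me^{-m/8}$ elements. So the decoded string takes at least $\frac12e^{m/8}$ values.

In $b$-bit arithmetic, $\zeta$ takes at most $2^{bk}$ values. Hence $MDb\ge cB$, and $D\le M$ gives the bound of Theorem~\ref{thm:bits}.

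In exact arithmetic with the ReLU, treat $\zeta\in\RR^k$ as a free variable. At most $N=M(n+1)^2$ neurons depend on it. Any $N$ affine functions on $\RR^k$ produce at most $(N+1)^k$ patterns of positive and nonpositive values. Once the patterns of all neurons of smaller depth are fixed, the arguments of $\varrho$ at the next depth are affine in $\zeta$. After $D$ steps the same holds for the $m\le N$ functions $\xi_i-\vartheta$. Hence
\[
(N+1)^{k(D+1)}\ge\tfrac12e^{m/8}.
\]
If $M\le n$, this gives $M^3\lambda\ge cB$. If $M>n$, then $M>B$. The bound of Theorem~\ref{thm:exact} follows.

For Theorem~\ref{thm:uniform}, suppose that $k<m/2$. The $k$-skeleton of the cube $[0,1]^m$ is $(k-1)$-connected and invariant under $\mathbf y\mapsto\mathbf 1-\mathbf y$. It therefore receives a continuous equivariant map from the $k$-sphere \cite[Section~5.3]{Mat}. Since $\zeta$ is continuous, the Borsuk--Ulam theorem gives a point $\mathbf y$ of the skeleton with $\zeta(\mathbf y)=\zeta(\mathbf 1-\mathbf y)$.

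The two parameters are decoded to the same string. At least $m-k$ coordinates of $\mathbf y$ are binary, and each of them is decoded wrongly for $\mathbf y$ or for $\mathbf 1-\mathbf y$. Lemma~\ref{lem:rings}(ii) gives $m-k\le m/4$, a contradiction. Thus $34MD\ge m/2$.
\end{proof}

\subsection{Screening sets}\label{app:screening}

Fix a power of two $s\ge2$. An \emph{$s$-rectangle} is a set
\[
R=V\cap\big([is,(i+1)s]\times[(j-1)s,(j+2)s]\big),\qquad 0<is<(i+1)s<n,
\]
or such a set with the two coordinates exchanged. We describe the first case and number the columns of $R$ by $0,\dots,s$.

For a set $S$, let $U$ consist of the nodes of $R\setminus S$ in columns $1,\dots,s-1$. Let $f_-(x)$ and $f_+(x)$ be the weights of the edges from $x\in U$ to columns $0$ and $s$, or zero if there is no such edge. Define
\[
\varphi_\pm=(A_U)^{-1}f_\pm,\qquad \cC(S)=f_-^\top(A_U)^{-1}f_+ .
\]
Extend $\varphi_-$ by one on column $0$ and $\varphi_+$ by one on column $s$, and both by zero elsewhere. These functions are $A$-harmonic on $U$ and take values in $[0,1]$. In particular $\cC(S)\le nK\le2^\lambda$.

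By \eqref{eq:walk}, $\cC(S)$ is the total weight of the \emph{crossings}, that is, of the walks from column $0$ to column $s$ with all intermediate nodes in $U$. The formula for deleting a row and a column of a matrix gives the \emph{gain} of $x\in U$:
\begin{equation}\label{eq:gain}
\Delta_S(x):=\cC(S)-\cC(S\cup\{x\})=\frac{\varphi_-(x)\varphi_+(x)}{(A_U)^{-1}(x,x)} .
\end{equation}
It is the weight of the crossings that visit $x$, so it decreases as $S$ grows.

\begin{lemma}\label{lem:crossing}
If $\cC(S)\le2^{-3\lambda^2/2}$ for every $s$-rectangle, then $S$ is $4s$-screening.
\end{lemma}

\begin{proof}
Let $x$ lie in the dyadic $s$-square $Q$, and let $|x-y|>4s$. Stop a walk from $x$ to $y$ when it first reaches the boundary of the concentric square of side $3s$. A final segment of the stopped walk is a crossing, in one direction or the other, of one of four $s$-rectangles. In \eqref{eq:walk}, the sums over the parts before and after this segment are bounded by entries of $A^{-1}$, hence by $n^2$ each. Thus
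\[
(A_{V\setminus S})^{-1}(x,y)\le4n^4\,2^{-3\lambda^2/2}\le2^{-\lambda^2}.\qedhere
\]
\end{proof}

The next lemma is the main analytic step. It says that a single node always intercepts a fraction of about $K^{-1/2}$ of the remaining crossings. By \eqref{eq:gain}, we need a node where the Green's function is small. We find it by a multiscale form of the random path method \cite{LP}, moving alternately along streamlines of the crossing current and along columns.

\begin{lemma}\label{lem:gain}
Let $\Lambda=C\lambda^8K^{1/2}$ with $C$ large enough. For every $s$-rectangle and every $S$ with $\cC(S)\ge2^{-2\lambda^2}$, there is a node $x\in U$ with $\Delta_S(x)\ge\cC(S)/\Lambda$.
\end{lemma}

\begin{proof}
Write $\cC=\cC(S)$.

\emph{Step 1: Streamlines.} On the edges with an endpoint in $U$, define the current
\[
J(x,y)=w_{xy}\big(\varphi_-(x)\varphi_+(y)-\varphi_+(x)\varphi_-(y)\big).
\]
It is divergence free on $U$, because $\varphi_\pm$ are harmonic there. It vanishes on edges with an endpoint outside $U$ and the two end columns. It leaves column $0$ and enters column $s$, and its total strength is $f_-^\top\varphi_+=\cC$.

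For $\theta>0$, put $\varphi=\theta\varphi_-+\theta^{-1}\varphi_+$, and put $\chi=\theta^{-1}\varphi_+/\varphi$ where $\varphi>0$. On every edge that carries current,
\[
J(x,y)=w_{xy}\varphi(x)\varphi(y)\big(\chi(y)-\chi(x)\big).
\]
So the current has no directed cycle. Since $\chi=0$ on column $0$ and $\chi=1$ on column $s$, summation by parts gives
\begin{equation}\label{eq:flowenergy}
\sum_{e=xy:\ J_e\ne0}\frac{J_e^2}{w_e\,\varphi(x)\varphi(y)}=\cC .
\end{equation}

Replace each edge by a bundle of parallel strands of total width $|J_e|/\cC$. At each node of $U$, connect incoming to outgoing strands without intersections. This is done by repeatedly matching an incoming and an outgoing bundle that are adjacent in the cyclic order. We obtain simple paths $\gamma_t$, $t\in[0,1]$, from column $0$ to column $s$, numbered from bottom to top. The edge $e$ is used by a set of parameters $t$ of measure $|J_e|/\cC$.

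Let $X(t,j)$ be the first node of $\gamma_t$ in column $j$. Stopped at the vertical line $j-\frac12$, the strands are disjoint curves across a strip, so they keep their order. Therefore \emph{the height of $X(t,j)$ is nondecreasing in $t$}. We regard $(t,j)$ as uniformly distributed on $[0,1]\times\{0,\dots,s-1\}$. Note that $X$ does not depend on $\theta$, and that $X(t,j)\in U$ for $j\ge1$.

\emph{Step 2: A lower bound for $\varphi$.} Let $\beta=(\cC/K)^{1/2}$. For $j\ge1$, let $e=yx$ be the edge along which $\gamma_t$ enters $x=X(t,j)$. Harmonicity at $x$ gives $w_e\varphi(y)\le4K\varphi(x)$, and hence
\[
\frac1{\varphi(x)}\le\frac{2K^{1/2}}{(w_e\varphi(x)\varphi(y))^{1/2}} .
\]
Different $j$ give different edges, and $R$ has $O(s^2)$ edges. By Cauchy--Schwarz and \eqref{eq:flowenergy},
\begin{equation}\label{eq:philower}
\EE\Big[\frac{\mathbf 1_{j\ge1}}{\varphi(X(t,j))}\Big]
\le\frac{2K^{1/2}}{s}\sum_{e=xy:\ J_e\neq0}\frac{|J_e|/\cC}{(w_e\varphi(x)\varphi(y))^{1/2}}\le\frac C\beta .
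\end{equation}

\emph{Step 3: A change of conductances.} The function $\psi=\varphi+\beta$ is positive everywhere and harmonic on $U$. Put $\tilde w_{xy}=w_{xy}\psi(x)\psi(y)$. For $g$ supported in $U$ and $z=g/\psi$, Picone's identity reads
\[
\cE(z):=\sum_e\tilde w_e(\nabla_ez)^2=\sum_ew_e\Big((\nabla_eg)^2-\nabla_e(g^2/\psi)\,\nabla_e\psi\Big)=g^\top Ag .
\]
The new conductances have the two properties that we need:
\begin{equation}\label{eq:two}
\tilde w_e\ge\beta^2\quad\text{for all }e,\qquad\qquad \sum_e\frac{(J_e/\cC)^2}{\tilde w_e}\le\frac1\cC .
\end{equation}

\emph{Step 4: Chaining.} Let $Z(t,j)=z(X(t,j))$, so that $Z(t,0)=0$. Let $a$ be the power of two in $(K^{-1/2}/2,K^{-1/2}]$. For $i=0,\dots,\log_2s$, partition the set of pairs $(t,j)$ into dyadic cells $Q=I\times I'$ with $|I'|=2^i$ columns and $|I|=a2^i/s$.

Let $\Hor(Q)$ be the mean over $t\in I$ of the oscillation of $Z(t,\cdot)$ on $I'$. Let $\Ver(Q)$ be the mean over $j\in I'$ of the oscillation of $Z(\cdot,j)$ on $I$. The mean deviation of $Z$ from its average on $Q$ is at most $\Hor(Q)+\Ver(Q)$. Hence the averages over $Q$ and over one of its four children differ by at most four times this amount.

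On a cell with $i=0$, the function $Z$ differs from its average by at most $\Ver(Q)$. On a cell with $2^i=s$, the average has modulus at most $\Hor(Q)$, because $Z(t,0)=0$. If $Q_i$ is the cell of generation $i$ that contains $(t,j)$, we conclude that
\begin{equation}\label{eq:chain}
|Z(t,j)|\le5\sum_i\big(\Hor(Q_i)+\Ver(Q_i)\big).
\end{equation}

Let $p_Q(e)$ be the measure of those $t\in I$ for which $e$ lies on $\gamma_t$ between $X(t,\min I')$ and $X(t,\max I')$. Let $E_Q$ be the set of vertical edges in the columns $j\in I'\setminus\{0\}$ that lie between two nodes $X(t,j)$ and $X(t',j)$ with $t,t'\in I$. Then
\[
\Hor(Q)\le\frac1{|I|}\sum_ep_Q(e)|\nabla_ez|,\qquad \Ver(Q)\le\frac1{|I'|}\sum_{e\in E_Q}|\nabla_ez| .
\]
By Cauchy--Schwarz and the first part of \eqref{eq:two},
\[
\Hor(Q)^2+\Ver(Q)^2\le\alpha_Q\,\cE(z),\qquad
\alpha_Q:=\frac1{|I|^2}\sum_e\frac{p_Q(e)^2}{\tilde w_e}+\frac{|E_Q|}{\beta^2|I'|^2}.
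\]

Within one generation, $\sum_Qp_Q(e)\le|J_e|/\cC$. By the monotonicity in Step~1 the sets $E_Q$ are disjoint, so $\sum_Q|E_Q|\le3s^2$. Each cell has probability $|I||I'|/s$. The second part of \eqref{eq:two} now gives
\[
\EE\,\alpha_{Q_i}\le\frac1{a\,\cC}+\frac{3a}{\beta^2}\le\frac{5K^{1/2}}{\cC}.
\]
There are at most $\lambda$ generations. By \eqref{eq:chain}, $Z(t,j)^2\le\mathcal R(t,j)\,\cE(z)$, where $\mathcal R=50\lambda\sum_i\alpha_{Q_i}$ does not depend on $g$. Since $(A_U)^{-1}(x,x)=\sup_gg(x)^2/g^\top Ag$, we obtain for $x=X(t,j)$ with $j\ge1$
\begin{equation}\label{eq:green}
(A_U)^{-1}(x,x)\le\psi(x)^2\,\mathcal R(t,j),\qquad \EE\,\mathcal R\le\frac{C\lambda^2K^{1/2}}{\cC}.
\end{equation}

\emph{Step 5: The choice of $\theta$.} Let $N=\lceil2\lambda^2\rceil$, and consider $\theta=2^k$ for the integers $|k|\le N$. We have $j\ge1$ with probability at least $1/2$. Apply Markov's inequality to \eqref{eq:philower} and \eqref{eq:green}, and take a union bound over $k$. This gives one node $x\in U$ at which, for all these $\theta$,
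\[
\varphi(x)\ge\frac\beta{CN}\qquad\text{and}\qquad (A_U)^{-1}(x,x)\le\frac{CN^3\lambda^2K^{1/2}}{\cC}\,\varphi(x)^2 .
\]
In the second inequality we used $\psi(x)\le CN\varphi(x)$.

The ratio $\varphi_+(x)/\varphi_-(x)$ lies in $[2^{-2N},2^{2N}]$. Otherwise one of the extreme values of $\theta$ would give $\varphi(x)\le2^{1-N}$, which contradicts $\beta\ge2^{-\lambda^2-\lambda}$. So one of our values of $\theta$ is within a factor two of $(\varphi_+(x)/\varphi_-(x))^{1/2}$. For it, $\varphi(x)^2\le7\varphi_-(x)\varphi_+(x)$. The claim follows from \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:screening}]
Let $s=r/4$. In each $s$-rectangle, start from the empty set and repeatedly add a node of maximal gain. By Lemma~\ref{lem:gain}, each step multiplies $\cC$ by at most $1-1/\Lambda$, until $\cC<2^{-2\lambda^2}$. This takes $O(\lambda^2\Lambda)$ steps. By Lemma~\ref{lem:crossing}, the union of these sets is $r$-screening. A dyadic $r$-square meets $O(1)$ rectangles.
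\end{proof}

\subsection{CNNs as parallel machines}

We now describe a class of algorithms that small multilevel CNNs can execute. A \emph{fast algorithm of size $N$} is a program for a parallel random access machine with $\Ot(N)$ processors, $\Ot(1)$ steps and words of $\Ot(1)$ bits. Sorting, prefix sums and sparse matrix--vector products are of this kind.

A \emph{record} is a word together with a location in $\{0,\dots,n-1\}^2$. A list of records is \emph{$r$-sparse} if each dyadic $r$-square contains $\Ot(\min\{B,r^2\})$ of them. A scale $r>n$ is treated as the scale $n$, at which there is only one square.

\begin{definition}[Pyramid program]
A pyramid program is a fixed sequence of $\Ot(1)$ instructions that act on lists. Each list is held at a dyadic scale $r$ and is $r$-sparse. There are two kinds of instruction.
\begin{enumerate}
\item[(i)] Transfer a list from scale $r$ to scale $2r$ or $r/2$. It must be sparse at both scales.
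\item[(ii)] Every dyadic $r$-square reads the records at scale $r$ in itself and its eight neighbours. It runs a fast algorithm of size $\min\{B,r^2\}$ and writes records located in itself. All squares run the same algorithm, which may use their coordinates.
\end{enumerate}
Input and output are lists at scale one. The program may use a random seed of $\Ot(1)$ bits that is common to all squares. All capacities are fixed in advance, and an overflow counts as a failure.
\end{definition}

\begin{lemma}\label{lem:simulation}
Fix a pyramid program, a value of its seed, and a power of two $p\le B$. There is a multilevel ReLU CNN with
\[
\Ot\big(p+(B/p)^{1/2}\big)
\]
weights that maps the input bits of the program, one feature map per bit, to its output bits. On such inputs, all neurons are integers with at most $p+O(1)$ bits. A dilated network with $p=1$ needs only $\Ot(1)$ weights.
\end{lemma}

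\begin{proof}
Let $t$ be the least power of two with $pt^2\ge B$. We represent scale $r$ on the level $\ell=\max\{0,\log_2(r/t)\}$. There, every dyadic $r$-square is a \emph{tile} of $\min\{r,t\}^2$ pixels. Each pixel hosts $\Ot(p)$ virtual processors with $\Ot(1)$ bits each, and we use one feature map for each of these bits. Since $p\min\{r,t\}^2\ge\min\{B,r^2\}$, a tile has enough processors.

\emph{Local steps.} The functions $\varrho(x+y-1)$ and $1-x$ realize the Boolean gates. A Boolean circuit of size $\Ot(1)$ can therefore be applied to all virtual processors with $\Ot(p)$ weights, because all pixels share the kernels. The seed is stored in biases.

\emph{Coordinates.} A transposed convolution of the constant one on $G_{\ell+1}$ yields the indicator of the even rows, or of the even columns, of $G_\ell$. Another one copies a value from $x\in G_{\ell+1}$ to the four pixels $x+2^\ell\{0,1\}^2$. Zero padding identifies the last row and column, which we keep empty. So all binary digits of the coordinates are available on all levels, with $O(L^2)$ weights.

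\emph{Translations.} To translate all data by at most $t$ pixels, pack the bits of each pixel into $\Ot(1)$ integers below $2^p$. This is linear and costs $\Ot(p)$ weights. Translate these maps one pixel at a time, which costs $\Ot(t)$ weights. Then unpack them. The leading bit of an integer $0\le y<2^k$ is
\[
\varrho(y-2^{k-1}+1)-\varrho(y-2^{k-1}),
\]
so unpacking costs $\Ot(p)$ weights. A translation thus costs $\Ot(p+t)$. With dilations and $p=1$, a translation by a power of two costs $\Ot(1)$.

\emph{Instruction (ii).} Eight translations supply the data of the neighbouring tiles. Regard the virtual processors of a tile as the vertices of a hypercube. An exchange along one dimension of the hypercube either stays within a pixel, or consists of two translations and a selection by a coordinate digit.

A hypercube simulates one step of a parallel random access machine in polylogarithmically many exchanges and local steps \cite[Chapter~3]{Lei}. Indeed, only as many memory cells are ever written as there are processors, up to a factor $\Ot(1)$. One sorts these cells together with the read and write requests by address, using bitonic sorting, answers the requests by a segmented prefix computation, and sorts back.

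\emph{Instruction (i).} If $r$ and $2r$ share a level, a $2r$-tile is the union of four $r$-tiles. Otherwise, a strided convolution collects the bits of $2\times2$ pixels in one pixel, and a transposed convolution moves the bits of a coarse pixel to the finer level. After a transfer from $2r$ to $r$, each square collects the records located in it from its neighbours by an instruction of kind (ii). Empty slots are removed by sorting.

The whole program therefore needs $\Ot(1)$ local steps, translations and changes of level.
\end{proof}

\subsection{Building blocks of the solver}

Real numbers are stored in fixed point with $\Ot(1)$ digits. To \emph{solve with} a tame matrix means to apply its inverse to a vector of norm $2^{O(\lambda)}$, up to an error $2^{-\lambda^a}$ for any prescribed constant $a$.

The seed has to be short. Whenever many objects need random words, we evaluate a fresh random polynomial of degree $k_0=2\lceil\lambda^2\rceil$ over a field with $2^{\Ot(1)}$ elements at their indices. The words are then uniform and $k_0$-wise independent, and only $\Ot(1)$ bits of the seed are used. All squares may use the same polynomial, because we only take union bounds over squares. The following argument is that of \cite{DMVZ}.

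\begin{lemma}\label{lem:conc}
Let $H$ be positive definite of dimension at most $n^2$. Let $Y_i$ be $k_0$-wise independent random matrices with $0\preceq Y_i\preceq\alpha H$ and $\sum_i\EE Y_i\preceq2H$. If $\alpha\le\delta^2\lambda^{-3}$ and $\delta\le1$, then, except with negligible probability,
\[
-\delta H\preceq\sum_i(Y_i-\EE Y_i)\preceq\delta H .
\]
\end{lemma}

\begin{proof}
We may assume $H=\Id$. Let $W=\sum_i(Y_i-\EE Y_i)$. The moment $\EE\operatorname{tr}W^{k_0}$ is the same as for independent summands. For independent centred symmetric matrices $W_i$ and $k\ge\max\{2,2\log(\text{dimension})\}$, the matrix Rosenthal inequality \cite[Theorem~A.1]{CGT} and symmetrization give
\[
\Big(\EE\Big\|\sum W_i\Big\|^k\Big)^{1/k}\le C\sqrt k\,\Big\|\sum\EE W_i^2\Big\|^{1/2}+Ck\big(\EE\max_i\|W_i\|^k\big)^{1/k}.
\]
In our case the right-hand side is at most $C(\sqrt{k_0\alpha}+k_0\alpha)\le\delta/2$. Markov's inequality bounds the failure probability by $n^22^{-k_0}$.
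\end{proof}

\begin{lemma}\label{lem:chainsolve}
Let $H_0,\dots,H_{k-1}$ be tame matrices on sets $X_0\supseteq\dots\supseteq X_{k-1}\supseteq X_k=\emptyset$, where $k=\Ot(1)$. Suppose that $H_{j+1}\approx_\delta\Sc(H_j,X_{j+1})$ with $k\delta\le1/4$, and put $F_j=X_j\setminus X_{j+1}$. Then solving with $H_0$ reduces to $\Ot(1)$ products with blocks of the $H_j$ and $\Ot(1)$ applications of the matrices $((H_j)_{F_j})^{-1}$ with negligible relative error.
\end{lemma}

\begin{proof}
Define $W_j$ recursively by \eqref{eq:block} for $H=H_j$, with $W_{j+1}$ in place of the inverse Schur complement. Then $W_j\approx_{(k-j)\delta}H_j^{-1}$. Let $P_j$ be the harmonic extensions. Since $P_j^\top H_jP_j\approx_\delta H_{j+1}$, every product of consecutive $P_j$ has norm $2^{O(\lambda)}$. Negligible errors in the inverses therefore cause a negligible error in $W_0$. Richardson's iteration preconditioned with $W_0$ halves the error in the $H_0$-norm in each step.
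\end{proof}

We also use the sketch of \cite{SS}. Write $H=E^\top E$, where $E$ is the weighted incidence matrix. Let $\sigma$ be a vector of four-wise independent signs, and let $\omega=H^{-1}E^\top\sigma$. For every vector $d$,
\begin{equation}\label{eq:sketch}
\EE(d^\top\omega)^2=d^\top H^{-1}d,\qquad \operatorname{Var}\big((d^\top\omega)^2\big)\le2(d^\top H^{-1}d)^2 .
\end{equation}
Take medians of means over $O(\lambda^2)$ independent copies. This estimates all diagonal entries of $H^{-1}$ and all effective resistances within a factor $1.1$, except with negligible probability.

The next lemma is essentially the algorithm of \cite{SZ}. We give the proof because we need short seeds and short words.

\begin{lemma}[Local elimination]\label{lem:local}
Let $H$ be a tame conductance matrix with $N$ nonzero entries, and let $\delta=\lambda^{-2}$. Fast algorithms of size $N$ with $\Ot(1)$ random bits perform the following tasks, except with negligible probability:
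\begin{enumerate}
\item[(i)] solve with $H$;
\item[(ii)] given a set $X$ of indices, compute a conductance matrix $\widetilde H\approx_\delta\Sc(H,X)$ with $\Ot(|X|)$ nonzero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\operatorname{Res}$ denote effective resistance in the graph of $H$, including the ground. It is a metric, and it is preserved by exact Schur complements. Let $\alpha^{-1}=\lceil\delta^{-2}\lambda^{10}\rceil$, and split every edge into $\alpha^{-1}$ equal parallel edges. Then every edge $e$ satisfies
\begin{equation}\label{eq:leverage}
w_e\operatorname{Res}(e)\le\alpha .
\end{equation}
Repeat the following two steps $\lceil\lambda^2\rceil$ times.

First, mark each remaining vertex other than the ground and the vertices of $X$ with probability $1/4$. Let $F$ consist of the marked vertices that send at most half of their weighted degree to marked vertices. By pairwise independence and Markov's inequality, each candidate belongs to $F$ with probability at least $1/8$.

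Second, for each edge, start random walks at both ends and stop them as soon as they are outside $F$. Replace the edge by one between the two final vertices. Its reciprocal weight is the sum of the reciprocal weights along the concatenated walk, including the original edge. Loops are discarded.

By \cite[Lemma~5.1]{SZ}, the expectation of the new matrix is the Schur complement that eliminates $F$. The number of edges does not increase, and \eqref{eq:leverage} persists by the triangle inequality.

Each step of a walk leaves $F$ with probability at least $1/2$. We discard walks that are longer than $\lambda^2$, round the transition probabilities, and round the weights down. Since a new edge is never heavier than the old one, this changes the expectation by a negligible matrix. Each edge now needs one random word. By \eqref{eq:leverage} and Lemma~\ref{lem:conc}, applied inductively, each round has accuracy $O(\delta\lambda^{-3})$. After the last round only $X$ and the ground remain, except with negligible probability. The resulting matrix is $\approx_{\delta/2}\Sc(H,X)$.

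For (i), take $X=\emptyset$ and apply Lemma~\ref{lem:chainsolve}. On each block $F$, Jacobi's iteration contracts by $1/2$ in the maximum norm, so $\lceil\lambda^2\rceil$ steps suffice.

For (ii), estimate $\operatorname{Res}(e)$ for the remaining edges by (i) and \eqref{eq:sketch}. Keep $e$ with a probability $p_e$ that is within a constant factor of $\min\{1,w_e\operatorname{Res}(e)/\alpha\}$, and give it the weight $w_e/p_e$. By Foster's identity, $\sum_ew_e\operatorname{Res}(e)\le2|X|$. Lemma~\ref{lem:conc} gives both the accuracy and, in dimension one, the bound $O(|X|/\alpha)$ on the number of edges kept.
\end{proof}

We now pass from local to global solves. Let $\Gamma$ be the power of two in $[\lambda^5,2\lambda^5)$, and put $r_j=\Gamma^j$. Let $k_*\le\lambda$ be the least index with $r_{k_*}\ge n$. Call a set $S_j$ \emph{admissible} if it is $r_j$-screening and has $\Ot(B)$ points in each dyadic $r_j$-square. Sets of nodes are stored as flags at scale one.

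\begin{lemma}[Multilevel solver]\label{lem:solver}
Let $1\le k\le k_*$. Suppose we are given admissible sets $S_1,\dots,S_{k-1}$ and a set $U\subseteq V$ whose connected components have diameter at most $r_k$. Then a pyramid program solves with $A_U$, except with negligible probability.
\end{lemma}

\begin{proof}
Put $X_0=U$, $X_j=U\cap(S_j\cup\dots\cup S_{k-1})$ and $X_k=\emptyset$. The set $X_j$ has $\Ot(B)$ points in each dyadic $r_j$-square. Vectors on $X_j$ are therefore $r$-sparse for every $r\le r_{j+2}$, and can be moved freely between these scales.

Let $\delta=\lambda^{-2}$ and $\mu=\delta n^{-2}$. We construct conductance matrices $H_j$ on $X_j$ with row sums at least $\mu$, with range $r_{j+1}$, with an $r_{j+1}$-sparse list of entries, and with
\begin{equation}\label{eq:hierarchy}
H_0=A_U+\mu\,\Id,\qquad H_{j+1}\approx_{C\delta}\Sc(H_j,X_{j+1}).
\end{equation}
Suppose that $H_0,\dots,H_j$ have been constructed. By \eqref{eq:basic} and \eqref{eq:hierarchy}, $H_j\approx_{1/8}\Sc(A_U,X_j)$. Write $H=H_j$ and $F=X_j\setminus X_{j+1}$.

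\emph{Step 1: The inverse $H_F^{-1}$ is local.} The inverse of $\Sc(A_U,X_j)_F$ is the $F\times F$ block of $(A_{U\setminus X_{j+1}})^{-1}$. Its entries at distance greater than $r_{j+1}$ are negligible. For $j+1<k$ this follows from screening and \eqref{eq:walk}. For $j+1=k$ they vanish by the assumption on $U$.

Deleting these entries gives a symmetric matrix $T\approx_{1/4}H_F^{-1}$ of range $r_{j+1}$. As in \cite{KY}, locality follows from a convergent iteration. In the series
\[
H_F^{-1}=\sum_{i\ge0}(\Id-TH_F)^i\,T,
\]
the terms with $i\le\lambda^2$ have range $\bar r:=\lceil3\lambda^2\rceil r_{j+1}$, and the sum of the others is negligible. So the entries of $H_F^{-1}$ at distance greater than $\bar r$ are negligible.

\emph{Step 2: Applying $H_F^{-1}$.} Let $Q$ be a dyadic $r_{j+2}$-square, and let $F'$ be the part of $F$ in $Q$ and its eight neighbours. Let $x\in F\cap Q$. By Step~1, the restriction to $F'$ of column $x$ of $H_F^{-1}$ solves the corresponding system for $H_{F'}$ with a negligible residual. Hence columns $x$, and by symmetry rows $x$, of $H_F^{-1}$ and $H_{F'}^{-1}$ agree up to a negligible error. Each square solves with $H_{F'}$ by Lemma~\ref{lem:local}(i) and keeps the values in $Q$.

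\emph{Step 3: Constructing $H_{j+1}$.} Let $q=\lceil\lambda^2\rceil$. Partition the plane into squares of side $8\bar rq\le r_{j+2}$, which we call patches. Consider the $q$ translates of this partition by $(8\bar ri,8\bar ri)$, $0\le i<q$.

For a patch $Q$, let $H^Q$ be the conductance matrix on $X_j\cap Q$ that consists of the edges of $H$ within $Q$ and the ground edges of these nodes. Then $H^Q\succeq\mu\,\Id$, so $H^Q$ is tame. For the $i$-th partition we have $\bigoplus_QH^Q\preceq H$, and hence
\[
\Sigma_i:=\bigoplus_Q\Sc(H^Q,X_{j+1}\cap Q)\ \preceq\ \Sigma:=\Sc(H,X_{j+1}).
\]

Call $x\in X_{j+1}$ \emph{deep} if its patch $Q$ contains the ball of radius $3\bar r$ around $x$. Every node is deep for all but at most two of the $q$ partitions. Let $x$ be deep, and let $g$ be the $H$-harmonic extension of the unit vector at $x$. Then $Hg$ vanishes on $F$ and equals column $x$ of $\Sigma$ on $X_{j+1}$.

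By Step~1, $g$ is negligible at distance greater than $\bar r+r_{j+1}$ from $x$. In particular it is negligible at both ends of every edge that leaves $Q$. So $H^Q(g|_Q)$ and $Hg$ differ negligibly. Since $H^Q$ is tame, columns $x$ of $\Sigma_i$ and $\Sigma$ agree up to a negligible error.

Thus every edge of $\Sigma$ with a deep endpoint, including ground edges, appears in $\Sigma_i$ with the same weight up to a negligible error. All other edges of $\Sigma_i$ have nonnegative weight. Averaging over $i$ and absorbing the negligible errors, we obtain
\[
(1-3/q)\,\Sigma\ \preceq\ \frac1q\sum_i\Sigma_i\ \preceq\ \Sigma .
\]

Assign each patch to a dyadic $r_{j+2}$-square that it meets. That square approximates $\Sc(H^Q,X_{j+1}\cap Q)$ by Lemma~\ref{lem:local}(ii). One further instruction moves each entry to the location of its row index. Let $H_{j+1}$ be the average over $i$ of the results, plus $\mu\,\Id$.

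Then \eqref{eq:hierarchy} holds, and $H_{j+1}$ has range $r_{j+2}$. Each patch contributes $\Ot(|X_{j+1}\cap Q|)$ entries, whatever the number of entries of $H_j$. So the list is $r_{j+2}$-sparse, and the powers of $\lambda$ do not accumulate over the levels.

Lemma~\ref{lem:chainsolve} and Step~2 now solve with $H_0$. Since $H_0\approx_\delta A_U$, an outer Richardson iteration solves with $A_U$.
\end{proof}

Screening sets at the lower scales give a solver, and this solver finds the screening set at the next scale. We replace the sequential greedy algorithm by a sample-and-prune scheme in the spirit of \cite{KMVV}.

\begin{lemma}[Computing screening sets]\label{lem:compute}
Let $1\le k<k_*$. Given admissible sets $S_1,\dots,S_{k-1}$, a pyramid program computes an admissible set $S_k$, except with negligible probability. The bound on the density of $S_k$ does not depend on those of the given sets.
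\end{lemma}

\begin{proof}
If $B=n$, take the nodes that have a coordinate divisible by $r_k$. So let $B=K^{1/2}$, and put $s=r_k/4$.

Divide the $s$-rectangles into $O(1)$ classes, such that rectangles of the same class are at distance greater than $2s$. We treat the classes in turn, and the rectangles of one class simultaneously. In each rectangle we start with $S=\emptyset$.

The union of the sets $U$ of Appendix~\ref{app:screening} has components of diameter at most $r_k$. By Lemma~\ref{lem:solver}, we can compute $\varphi_\pm$ up to an error $2^{-\lambda^4}$. By \eqref{eq:sketch}, we can estimate the diagonal of $(A_U)^{-1}$. So \eqref{eq:gain} gives all gains within a factor $1.1$, up to an additive error $2^{-\lambda^3}$.

We run phases with thresholds $\tau=2^{\lceil\lambda\rceil},2^{\lceil\lambda\rceil-1},\dots$ as long as $\tau\ge2^{-2\lambda^2}$. At the start of a phase, all gains are at most $4\tau$. By Lemma~\ref{lem:gain}, we then have $\cC(S)\le4\Lambda\tau$ throughout the phase. Start with the candidate set $Y=U$ and repeat the following steps $\lceil\lambda^2\rceil$ times.
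\begin{enumerate}
\item Remove from $Y$ the nodes whose estimated gain is below $3\tau/2$. The removed nodes have gain at most $2\tau$, and the others have gain at least $\tau$.
\item Add each node of $Y$ to $S$ with probability $p$, where $p$ is $\min\{1,8\Lambda/|Y|\}$ rounded up to a power of two.
\end{enumerate}
The number $|Y|$ is obtained by summing from scale one up to scale $s$, and it is sent back in the same way.

If $p=1$, no candidate survives the next removal. Otherwise let $S'$ be the enlarged set. By pairwise independence and Chebyshev's inequality, a crossing that contains $d\ge1$ distinct nodes of $Y$ avoids the new points with probability at most $1/(pd)$. Such a crossing contributes to the gains of $d$ nodes of $Y$. Therefore
\[
\EE\sum_{x\in Y}\Delta_{S'}(x)\le\frac{\cC(S)}p\le\frac{\tau|Y|}2,
\]
where nodes of $S'$ have gain zero. So at most $|Y|/2$ candidates survive in expectation. At the end of the phase, $Y$ is empty except with negligible probability. All gains are then at most $2\tau$, as the next phase requires.

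After the last phase, Lemma~\ref{lem:gain} gives $\cC(S)\le4\Lambda2^{-2\lambda^2}\le2^{-3\lambda^2/2}$. By Lemma~\ref{lem:crossing}, the union $S_k$ over all rectangles is $r_k$-screening. By Lemma~\ref{lem:conc}, each of the $O(\lambda^4)$ sampling steps adds $O(\Lambda)$ points per rectangle. Hence $S_k$ has $O(\lambda^{12}B)$ points in each dyadic $r_k$-square.
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:exact} and \ref{thm:bits}, and of Corollary~\ref{cor:dilated}]
We construct a random network that is accurate in mean square for each fixed $\kappa$, and then fix the randomness.

\emph{Digitizing the input.} Let $\eta=2^{-\lceil4\lambda\rceil}$, and let $\sigma$ be uniformly distributed on the multiples of $\eta^3$ in $[0,\eta)$. We compute the $O(\lambda)$ binary digits of
\[
\kappa'=\eta\,\lfloor(\kappa+\sigma)/\eta\rfloor,
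\]
starting from the leading one. In place of the step function we use the ramp $\varrho(\eta^{-3}y)-\varrho(\eta^{-3}y-1)$. This takes $O(\lambda)$ weights.

The digits are exact unless some value $\kappa(x)+\sigma$ is within $2\eta^3$ of $\eta\ZZ$. This event has probability at most $5(n+1)^2\eta^2$. The same holds in $b$-bit arithmetic if $b\ge C\lambda$.

We have $1\le\kappa'\le2K$, and replacing $K$ by $2K$ only changes constants. From
\[
A_{\kappa'}\big(v(\kappa')-v(\kappa)\big)=(A_\kappa-A_{\kappa'})\,v(\kappa)
\]
and \eqref{eq:basic}, we get $|v(\kappa')-v(\kappa)|_1\le\eta$. Each pixel collects the digits of its neighbours, from which it obtains its row of $A_{\kappa'}$.

\emph{Solving.} Apply Lemma~\ref{lem:compute} for $k=1,\dots,k_*-1$. Then apply Lemma~\ref{lem:solver} with $k=k_*$ and $U=V$, and round the result to $O(\lambda)$ digits. Together this is a pyramid program. Except with negligible probability, it returns $v(\kappa')$ with $H^1_0$ error at most $\eta$.

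Simulate the program by Lemma~\ref{lem:simulation}. Recombine the output digits linearly and clip the result to $[-n,n]$. By \eqref{eq:basic}, the exact solution takes its values in this interval, so clipping does not increase any nodal error. We compute the nodal values to within $\eta/(3n)$, so that the $H^1_0$ error is still at most $\eta$ afterwards.

\emph{The error.} If all steps succeed, the total error is at most $2\eta$. Otherwise, the clipping bounds its square by $Cn^4$. For every $\kappa$, the expectation over $\sigma$ and the seed therefore satisfies
\[
\EE\,|\Psi(\kappa)-v(\kappa)|_1^2\le4\eta^2+Cn^4\big(n^2\eta^2+2^{-c\lambda^2}\big)\le\veps^2 .
\]
Integrate with respect to $\pi$. By Fubini's theorem, some value of $\sigma$ and of the seed gives a deterministic network with mean-square error at most $\veps^2$.

\emph{The size.} The network has $\Ot(p+(B/p)^{1/2})$ weights. In exact arithmetic, let $p$ be the largest power of two with $p\le B^{1/3}$. This gives $\Ot(B^{1/3})$ weights and completes the proof of Theorem~\ref{thm:exact}.

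In $b$-bit arithmetic, let $p$ be the largest power of two with $p\le\min\{B^{1/3},b/4\}$. When the digitization succeeds, all later neurons are then represented exactly. The size is $\Ot((B/b)^{1/2}+B^{1/3})$, which completes the proof of Theorem~\ref{thm:bits}.

Finally, the dilated case of Lemma~\ref{lem:simulation} gives $\Ot(1)$ weights, which is Corollary~\ref{cor:dilated}.
\end{proof}

\end{document}
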